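# An exact analyticity criterion for square root and Cholesky weighted central paths in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the behavior at $\mu=0$ of the possibly infeasible weighted central paths defined by the square root and Cholesky symmetrizations. A complementary solution is assumed to exist, but it need not be strictly complementary. The weight $W$ is taken from a convex cone containing the customary weight classes. We attach to the problem an integer $q$, equal to $1$ exactly under strict complementarity, and to the path a symmetric involution $J(\mu)$. We prove that the least $e$ for which the path is analytic in $\mu^{1/e}$ is $q$ if $W$ commutes with $J(\mu)$ for all small $\mu$, and $2q$ otherwise. Under strict complementarity, a commutator that does not vanish identically has an integer order $k$, and the first fractional power in the expansion of the path is exactly $\mu^{k+1/2}$. For Cholesky paths $J$ is a constant diagonal matrix, so the block diagonal criterion of Trnovská and Halická extends to degenerate problems. For square root paths the criterion stated in their 2007 preprint is false: with block diagonal weights every $k\ge1$ occurs, for matrices of order at most $4+6\log_2k$.

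**Key words:** Semidefinite programming, weighted central path, analyticity, ramification index, strict complementarity.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, let $\bar n=n(n+1)/2$ be its dimension, and let $S^n_{++}$ be its positive definite cone. The symbols $\succeq$ and $\succ$ refer to the Löwner order. We put $X\bullet Y=\mathrm{tr}(X^TY)$, and write $\|\cdot\|$ for the associated norm and $\|\cdot\|_2$ for the spectral norm.

Given $A^1,\dots,A^m,C\in S^n$ and $b\in\mathbb R^m$, set $\mathcal A(X)=(A^i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_iy_iA^i$. Our primal and dual problems are

$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.\tag{D}$$

A feasible triple with $XS=0$ is a complementary solution. *Strict complementarity* holds if some complementary solution has $X+S\succ0$.

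Fix a weight $W\in S^n_{++}$ and a perturbation $(\Delta b,\Delta C)\in\mathbb R^m\times S^n$. The weighted central path $p(\mu)=(X(\mu),y(\mu),S(\mu))$ solves

$$\mathcal A(X)=b+\mu\Delta b,\qquad X\succ0,\tag{1}$$

$$\mathcal A^*(y)+S=C+\mu\Delta C,\qquad S\succ0,\tag{2}$$

$$\Phi_j(X,S):=F^TSF=\mu W.\tag{3}$$

Here $X=FF^T$. In the numbering of [19], $F=X^{1/2}$ for $j=2$ (the *square root path*), and $F$ is the lower Cholesky factor $L_X$ for $j=3$ (the *Cholesky path*). Using $(XS+SX)/2$ on the left of (3) gives the AHO path instead. The *ramification index* of a path is the least integer $e\ge1$ such that $p(s^e)$ extends analytically to $s=0$.

Most earlier work assumes strict complementarity. The index is then $1$ for the ordinary central path (Halická [7]), for AHO paths (Preiss and Stoer [17], Lu and Monteiro [12]), and for Cholesky paths with diagonal weights (Chua [4]). Lu and Monteiro [11] proved that square root paths are analytic in $\sqrt\mu$. They also showed that such a path converges at rate $\mu$ if $W$ is block diagonal in the optimal partition, and at rate $\sqrt\mu$ otherwise.

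The closest work is the preprint of Trnovská and Halická [19]. Its main result, [19, Proposition 4.1], asserts under strict complementarity that, for both $j=2$ and $j=3$, the index is $1$ if and only if $W$ is block diagonal. Our comments concern this preprint only. The later article [9] is, as far as we recall, confined to the Cholesky case, and we have not compared the two texts.

Without strict complementarity the central path still converges [8], but its derivative is unbounded [6]. Da Cruz Neto, Ferreira and Monteiro [5] proved analyticity in $\mu^{1/4}$ for a special class of problems. Basu and Mohammad-Nezhad [1] bounded the index of the central path in general. Mohammad-Nezhad, Sampourmahani and Terlaky [14] recently showed that one reparametrization makes all feasible AHO paths with weights near $I$ analytic. These results do not determine how the index depends on the weight.

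We determine this dependence for $j=2,3$, under Assumptions 2.1–2.3 and for the *admissible* weights of Section 2. This setting contains that of [19] and does not require strict complementarity.

Each eigenvalue of $X(\mu)$, and each Cholesky pivot $(L_X)_{ii}^2$, has exact order $\mu^{a/q}$ for some integer $a$. The least common denominator $q$ depends only on (P) and (D). Give the sign $(-1)^a$ to each eigenvector if $j=2$, and to each pivot position if $j=3$. This defines a symmetric involution $J(\mu)$, and we put

$$\kappa(\mu)=\|WJ(\mu)-J(\mu)W\|.$$

Our main result, Proposition 4.2, says the following.

- The ramification index is $q$ if $\kappa(\mu)=0$ for all small $\mu$, and it is $2q$ otherwise.
- The path is analytic in $\mu$ at $0$ if and only if strict complementarity holds and $\kappa(\mu)=0$ for all small $\mu$.
- If strict complementarity holds and the path is not analytic, then $\kappa(\mu)$ has exact order $\mu^k$ for an integer $k\ge0$. The first fractional power in $p(\mu)$ is $\mu^{k+1/2}$.

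For Cholesky paths $J$ is diagonal and independent of $\mu$ and $W$. The criterion is therefore a zero pattern of $W$, and in the setting of [19] it is the pattern found there.

For square root paths $J(\mu)$ moves with the eigenvectors of $X(\mu)$, and the assertion of [19] fails already for $n=2$. Section 5 measures the failure. Take any strictly complementary problem with $b\ne0$ and $C\notin\operatorname{im}\mathcal A^*$, and any admissible block diagonal weight that is not a multiple of $I$. Then the second derivative of the path is unbounded for almost every allowed perturbation. We also identify exactly the data for which the assertion is correct, and show that every finite order $k\geq 1$ occurs.

The argument has three phases. Phase I (Section 3) is preparatory. It carries the normalization and implicit function technique of Stoer and Wechs [18], also used in [5, 7, 11, 19], over to degenerate problems, with parameter $t=\mu^{1/(2q)}$. Phase II (Section 4) contains the main idea: replacing $t$ by $-t$ has the same effect as replacing $W$ by $JWJ$. Phase III (Section 5) applies the criterion to square root paths.

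## 2 Preliminaries

The following hypotheses remain in force, and $j\in\{2,3\}$.

**Assumption 2.1** *The map $\mathcal A$ is surjective.*

**Assumption 2.2** *Problems (P) and (D) have a complementary solution $(\hat X,\hat y,\hat S)$.*

**Assumption 2.3** *For some $\mu=\mu_0>0$, conditions (1) and (2) have a solution $(X^0,y^0,S^0)$.*

A perturbation satisfying Assumption 2.3 is called *allowed*. Such perturbations form a nonempty open set. If both problems are strictly feasible, then Assumption 2.2 holds and the zero perturbation is allowed. We write $\mathcal L=\ker\mathcal A$, so that $\mathcal L^\perp=\operatorname{im}\mathcal A^*$.

For functions with nonnegative or positive semidefinite values, $f\asymp g$ means that $c^{-1}g\preceq f\preceq cg$ for some $c>0$ and all small positive arguments. The letter $c$ denotes varying positive constants. We use three classical facts.

- A bounded semialgebraic function on $(0,\varepsilon)$ is given near $0$ by a convergent power series in $\mu^{1/d}$, for some integer $d\geq1$ (Puiseux; see [2]). Its ramification index is the least common denominator of the exponents that occur, so it divides every such $d$.
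- A real symmetric matrix analytic in one real variable has locally analytic eigenvalues and orthonormal eigenvectors (Rellich; see [10, Chapter II]).
- A smooth map between manifolds of equal dimension sends null sets to null sets. If the domain has smaller dimension, the whole image is null.

Call $W\in S^n_{++}$ *admissible* if

$$\mathrm{tr}\big(WH(H+H^T)\big)>0\tag{4}$$

for every real $H\neq0$ that has real spectrum ($j=2$), or that is lower triangular ($j=3$). The next lemma shows that all weights considered in [19] qualify. Its estimate goes back to [15, 16].

**Lemma 2.1** *The admissible weights form a convex cone. It contains every $W\in S^n$ with $\|W-\nu I\|_2<\nu/\sqrt2$ for some $\nu>0$. For $j=3$ it contains all positive diagonal matrices. For $j=2$ it is invariant under orthogonal similarity.*

*Proof.* Convexity and invariance are immediate from (4). Let $H\ne0$ have real spectrum and put $Z=H+H^T$. Then $\|Z\|^2=2\|H\|^2+2\,\mathrm{tr}H^2\ge2\|H\|^2$. Hence
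$$\mathrm{tr}(WHZ)\ge\tfrac\nu2\|Z\|^2-\|W-\nu I\|_2\|H\|\|Z\|>0.$$
For positive diagonal $W$ and lower triangular $H\neq 0$, the left side of (4) equals $\sum_iW_{ii}H_{ii}^2+\mathrm{tr}(WHH^T)>0$. ■

Condition (4) enters through the following computation. Differentiate $X=FF^T$ and $\Omega=F^TSF$, where $F$ is nonsingular, and write $\dot F=FH$. Then

$$\dot X=F(H+H^T)F^T,\qquad\dot\Omega=H^T\Omega+\Omega H+F^T\dot SF.\tag{5}$$

Consequently,

$$\dot\Omega=0\quad\Longrightarrow\quad\dot X\bullet\dot S=-2\,\mathrm{tr}\big(\Omega H(H+H^T)\big).\tag{6}$$

For the customary weights, existence and uniqueness are known [3, 16]. We include the usual continuation argument (compare [17]) to cover all admissible weights.

**Proposition 2.1** *For admissible $W$ and $\mu\in(0,\mu_0]$, system (1)–(3) has exactly one solution $p(\mu)$. The function $p$ is analytic, semialgebraic and bounded on $(0,\mu_0]$.*

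*Proof.* Let $\mathcal N_\mu$ be the set of pairs $(X,S)$ satisfying (1) and (2) for some $y$. It is open in an affine space with direction $\mathcal L\times\mathcal L^\perp$, of dimension $\bar n$. With $\theta=\mu/\mu_0$, it contains
$$(X_\theta,S_\theta)=(1-\theta)(\hat X,\hat S)+\theta(X^0,S^0).$$
On $\mathcal N_\mu$ we have $(X-X_\theta)\bullet(S-S_\theta)=0$, so

$$\theta\,(X\bullet S^0+X^0\bullet S)\le X\bullet S+X_\theta\bullet S_\theta.\tag{7}$$

Since $\mathrm{tr}\,\Phi_j=X\bullet S$ and $\det\Phi_j=\det X\det S$, the map $\Phi_j:\mathcal N_\mu\to S^n_{++}$ is proper.

The matrix $H=F^{-1}\dot F$ is similar to a symmetric matrix if $j=2$, and is lower triangular if $j=3$. By (4) and (6), every admissible weight is therefore a regular value of $\Phi_j$. The number of preimages is thus finite and constant along the segment from $\mu I$ to $\mu W$. At $\mu I$ it is one, by existence and uniqueness of the ordinary central point.

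Analyticity follows from the implicit function theorem, and semialgebraicity from the Tarski–Seidenberg theorem. Along the path the right side of (7) is $O(\mu)$, so $X$ and $S$ are bounded. By Assumption 2.1, $y$ is an affine function of $(S,\mu)$. ■

From now on all weights are admissible. Equation (3) gives

$$S(\mu)=\mu F^{-T}WF^{-1}\asymp\mu X(\mu)^{-1}.\tag{8}$$

## 3 Phase I: paths as functions of $\mu^{1/(2q)}$

### 3.1 Orders of magnitude along the paths

The first lemma is a form of the standard orthogonality estimate; compare [11, 13].

**Lemma 3.1** *Let $(X,y,S)$ and $(\bar X,\bar y,\bar S)$ be two paths of the same problem, possibly with different symmetrizations, weights and perturbations. Then*
$$\bar X(\mu)\asymp X(\mu),\qquad X(\mu/2)\asymp X(\mu).$$
*Every complementary solution satisfies $\hat X\preceq cX(\mu)$ and $\hat S\preceq cS(\mu)$ for small $\mu$.*

*Proof.* Let $0<\nu\le\mu$. The matrices $X(\mu)-\bar X(\nu)$ and $S(\mu)-\bar S(\nu)$ are bounded. They lie within distance $O(\mu)$ of $\mathcal L$ and $\mathcal L^\perp$, respectively, so their inner product is $O(\mu)$. Therefore
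$$\bar X(\nu)\bullet S(\mu)+X(\mu)\bullet\bar S(\nu)=O(\mu).$$
By (8), the traces of $X(\mu)^{-1}\bar X(\nu)$ and $S(\mu)^{-1}\bar S(\nu)$ are bounded. This gives $\bar X(\nu)\preceq cX(\mu)$ and $\bar S(\nu)\preceq cS(\mu)$. Inverting the second inequality and using (8), we get $(\nu/\mu)X(\mu)\preceq c\bar X(\nu)$.

Now take $\nu=\mu$ and $\nu=\mu/2$. For the last assertion, repeat the trace estimate with $(\hat X,\hat S)$ in place of $(\bar X(\nu),\bar S(\nu))$. ■

**Proposition 3.1** *There are an orthogonal matrix $U$ and rational numbers $0\le\alpha_1\le\dots\le\alpha_n\le1$ such that every path of the problem satisfies*

$$X(\mu)\asymp U\operatorname{diag}(\mu^{\alpha_i})U^T.\tag{9}$$

*Strict complementarity holds if and only if all $\alpha_i\in\{0,1\}$.*

*Proof.* By Lemma 3.1 it suffices to treat one path. By the theorems of Puiseux and Rellich, for some $d$ we have
$$X(s^d)=Q(s)\operatorname{diag}(\lambda_i(s))Q(s)^T,$$
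with $Q$ orthogonal and all factors analytic at $0$. After doubling $d$ and reordering, $\lambda_i(s)\asymp s^{2e_i}$ with integers $0\le e_1\le\dots\le e_n$.

Let $\mathcal V$ be the vector space of analytic germs $v(s)\in\mathbb R^n$ for which $v(s)^TX(s^d)^{-1}v(s)$ is bounded as $s\downarrow0$. It contains all germs of order at least $e_n$. By Lemma 3.1 it is invariant under the substitution $v(s)\mapsto v(\beta s)$, where $\beta=2^{-1/d}$.

If $v\in\mathcal V$, then its Taylor polynomial $\sum_{r\le e_n}v_rs^r$ belongs to $\mathcal V$. Apply the substitution $0,1,\dots,e_n$ times and invert the resulting Vandermonde matrix. This shows that each term $v_rs^r$ belongs to $\mathcal V$.

The $i$th column of $Q(s)$, multiplied by $s^{e_i}$, lies in $\mathcal V$. Hence so does its leading term. With $U=Q(0)$, the matrix
$$G(s)=X(s^d)^{-1/2}\,U\operatorname{diag}(s^{e_i})$$
is therefore bounded. Since $|\det G(s)|\asymp1$, its inverse is bounded too. Thus $GG^T\asymp I$, which is (9) with $\alpha_i=2e_i/d$. Boundedness of $S$ and (8) give $\alpha_i\le1$.

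By (8) and (9), $X+S\asymp I$ exactly when all $\alpha_i\in\{0,1\}$. If $X+S\asymp I$, the limit of the path is strictly complementary. Conversely, a strictly complementary solution gives $0\prec\hat X+\hat S\preceq c(X+S)$ by Lemma 3.1. ■

Let $q$ be the least common denominator of the $\alpha_i$, and put $a_i=q\alpha_i$. Then **$q=1$ if and only if strict complementarity holds.**

### 3.2 Sign matrices and adapted coordinates

Put
$$\mu=t^{2q},\qquad D(t)=\operatorname{diag}(t^{a_i}),\qquad\Sigma=\operatorname{diag}((-1)^{a_i}),$$
so that $D(-t)=D(t)\Sigma$.

*The case $j=2$.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X(\mu)$, with orthonormal eigenvectors $v_i$. By (9), $\lambda_i\asymp\mu^{\alpha_i}$. Define
$$J(\mu)=\sum_i(-1)^{a_i}v_iv_i^T.$$
For small $\mu$, equal eigenvalues receive equal signs. Hence $J(\mu)$ is well defined and is a polynomial in $X(\mu)$.

Let $u_r$ be the columns of $U$. From (9) and its inverse,
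$$\lambda_i(v_i^Tu_r)^2=O(\mu^{\alpha_r}),\qquad\lambda_i^{-1}(v_i^Tu_r)^2=O(\mu^{-\alpha_r}).$$
Thus $v_i^Tu_r\to0$ whenever $\alpha_i\ne\alpha_r$, and $J(\mu)\to U\Sigma U^T$. We apply $Z\mapsto U^TZU$ to all matrices, including $W$, and so assume $U=I$.

*The case $j=3$.* From each column of $U$ subtract multiples of earlier columns until the first nonzero entries of the columns occupy distinct rows. This gives $UR=T\Pi$, where $R$ is unit upper triangular, $T$ is nonsingular lower triangular, and $\Pi$ is a permutation matrix. Since the $a_i$ are nondecreasing, both $D^{-1}RD$ and $D^{-1}R^{-1}D$ are bounded. Hence $RD^2R^T\asymp D^2$ and
$$X\asymp T\,\Pi D^2\Pi^T\,T^T.$$

Renumber the $a_i$ so that $\Pi D\Pi^T$ becomes $D$. Replace $X$ by $T^{-1}XT^{-T}$, and apply $Z\mapsto T^TZT$ to $S$, $A^i$, $C$ and $\Delta C$. The Cholesky factor becomes $T^{-1}L_X$, so (3) holds with the same $W$. Define
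$$J(\mu)=\Sigma.$$
In both the old and the new coordinates, the $i$th Cholesky pivot has order $\mu^{a_i/q}$. Thus $J$ is the matrix described in the introduction, and it depends only on (P) and (D).

These constant changes of variables preserve $\kappa$ and the exponents occurring in the expansion of $p$. We call the new coordinates *adapted* and use them from now on. In both cases,

$$X(t^{2q})\asymp D(t)^2,\qquad J(\mu)\to\Sigma.\tag{10}$$

Let $B$ and $N$ be the sets of indices with even and odd $a_i$, respectively. For a symmetric matrix $Z$, write $Z_B$, $Z_N$ and $Z_V$ for its $B\times B$, $N\times N$ and $B\times N$ submatrices. We call $Z$ *block diagonal* if $Z_V=0$, that is, if it commutes with $\Sigma$.

In [19] there is a strictly complementary solution of the form $\hat X=\operatorname{diag}(\hat X_B,0)$, $\hat S=\operatorname{diag}(0,\hat S_N)$. Lemma 3.1, (8) and boundedness then give $X\asymp\operatorname{diag}(I,\mu I)$. So the coordinates of [19] are adapted, and our blocks coincide with the ones used there.

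### 3.3 The normalized system

For $t\ne0$ of either sign, introduce normalized variables by

$$X=D(t)\tilde XD(t),\qquad S=t^{2q}D(t)^{-1}\tilde SD(t)^{-1},\qquad F=D(t)\tilde F.\tag{11}$$

All coefficients in (11) are polynomials in $t$, because $0\le a_i\le q$. Along the path, with $t>0$, we have $\tilde X\asymp I\asymp\tilde S$. In particular $\tilde F$ and $\tilde F^{-1}$ are bounded.

**Lemma 3.2** *There are linear maps $M(t):S^n\times S^n\to\mathbb R^{\bar n}$ and vectors $g(t)$, analytic near $t=0$, with the following properties.*

*(a) For $t\ne0$, the equation $M(t)(\tilde X,\tilde S)=g(t)$ holds if and only if the pair $(X,S)$ in (11) satisfies the linear equations of (1) and (2) for $\mu=t^{2q}$ and some $y$.*

*(b) If $M(0)(\dot X,\dot S)=0$, then $\dot X\bullet\dot S=0$.*

*Proof.* Eliminate $y$ and substitute (11). We obtain a system $M_0(t)(\tilde X,\tilde S)=g_0(t)$ that is polynomial in $t$ and has full row rank $\bar n$ for $t\ne0$. The Smith normal form over $\mathbb R[t]$ gives
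$$M_0=G_1\,[\,I\ \ 0\,]\,G_2,$$
where $G_1$ and $G_2$ are polynomial, $G_1(t)$ is nonsingular for $t\ne0$, and $G_2$ has a polynomial inverse.

Set $M=[\,I\ \ 0\,]G_2$ and $g=G_1^{-1}g_0$. Then (a) holds. The rational function $g$ is bounded as $t\downarrow0$, because the normalized path is bounded. So $g$ has no pole at $0$.

For every $t$, the kernel of $M(t)$ is spanned by the last $\bar n$ columns of $G_2(t)^{-1}$. For $t\ne0$, its elements satisfy $D\dot XD\in\mathcal L$ and $D^{-1}\dot SD^{-1}\in\mathcal L^\perp$, so $\dot X\bullet\dot S=0$. Continuity gives (b). ■

We now let the weight be a parameter $\Omega\in S^n$. The *normalized system at $(t,\Omega)$* consists of the following $n^2$ equations for a nonsingular matrix $\tilde F$:

$$M(t)\big(\tilde F\tilde F^T,\ \tilde F^{-T}\Omega\tilde F^{-1}\big)=g(t),\tag{12}$$

$$\tilde F_{ir}=\begin{cases}t^{a_r-a_i}\tilde F_{ri},&j=2,\\0,&j=3,\end{cases}\qquad i<r.\tag{13}$$

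It is analytic at $t=0$, since the $a_i$ are nondecreasing when $j=2$. For $t\ne0$, equation (13) says that $D(t)\tilde F$ is symmetric ($j=2$) or lower triangular ($j=3$).

Divide the indices into *cells*: the groups of equal $a_i$ if $j=2$, and single indices if $j=3$. At $t=0$, equation (13) says that $\tilde F$ is block lower triangular with respect to the cells, with symmetric diagonal blocks. We call such a matrix *principal* if these blocks are positive definite.

**Lemma 3.3** *(a) If $F$ is principal and $\dot F$ satisfies (13) at $t=0$, then $H=F^{-1}\dot F$ is block lower triangular with respect to the cells and has real spectrum.*

*(b) Principal matrices with $F_1F_1^T=F_2F_2^T$ are equal.*

*Proof.* (a) Each diagonal block of $H$ is the product of a positive definite matrix and a symmetric matrix.

(b) The matrix $F_1^{-1}F_2$ is orthogonal and block lower triangular. Its diagonal blocks are products of two positive definite matrices, so all its eigenvalues are positive. Hence it is $I$. ■

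### 3.4 Analytic extension of the normalized paths

**Proposition 3.2** *The normalized system at $(0,W)$ has exactly one principal solution $F^*$. For $(t,\Omega)$ near $(0,W)$ it has a unique solution $\tilde F(t,\Omega)$ near $F^*$, and this solution is analytic. For small $t>0$, the factor $F$ of the path at $\mu=t^{2q}$ equals $D(t)\tilde F(t,W)$.*

*Moreover, the pair $z(t,\Omega)=(\tilde F\tilde F^T,\tilde F^{-T}\Omega\tilde F^{-1})$ satisfies, near $(0,W)$,*

$$c^{-1}\|\Omega-W\|\le\|z(t,\Omega)-z(t,W)\|\le c\|\Omega-W\|.\tag{14}$$

*Proof.* The normalized factor of the path has a limit point as $t\downarrow0$. This point is nonsingular and solves the system at $(0,W)$. Its diagonal blocks are limits of positive definite matrices, and they are nonsingular by block triangularity. So a principal solution exists.

Let $F^*$ be any principal solution, and let $\dot F=F^*H$ lie in the kernel of the Jacobian with respect to $\tilde F$. Lemma 3.2(b) and (6) give $\mathrm{tr}(WH(H+H^T))=0$. By Lemma 3.3(a) and admissibility, $H=0$. The implicit function theorem now provides $\tilde F(t,\Omega)$.

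For small $t>0$, consider $D(t)\tilde F(t,W)$. Its leading principal minors are positive, because those of $F^*$ are. It is therefore positive definite if $j=2$, and lower triangular with positive diagonal if $j=3$. By Lemma 3.2(a) it yields a solution of (1)–(3), which must be $p(t^{2q})$. Hence $F^*$ is the limit of the normalized factor of the path, and so it is unique.

For (14) it suffices to show that $\partial_\Omega z(0,W)$ is injective. Suppose that it annihilates $\dot\Omega$. By (5), the corresponding $H$ is skew-symmetric. Its spectrum is real by Lemma 3.3(a), so $H=0$. The second identity in (5) then gives $\dot\Omega=0$. ■

By (11), $p(t^{2q})$ extends from $t>0$ to a function analytic at $0$. We denote this extension by $P(t)=(X[t],y[t],S[t])$.

## 4 Phase II: paths as functions of $\mu^{1/q}$

### 4.1 Reflection of the parameter

The path is analytic in $\mu^{1/q}=t^2$ exactly when $P$ is even. To measure its odd part, put

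$$E(t)=(E^X(t),E^S(t))=z(t,W)-\Sigma\,z(-t,W)\,\Sigma,$$

where $\Sigma$ acts on both members of the pair. By (11),

$$\begin{aligned}X[t]-X[-t]&=D(t)E^X(t)D(t),\\ S[t]-S[-t]&=t^{2q}D(t)^{-1}E^S(t)D(t)^{-1}.\end{aligned}\tag{15}$$

For small $t>0$, write $J=J(t^{2q})$ and $\Omega_t=JWJ$. Since $J$ is an orthogonal involution, $\|\Omega_t-W\|=\kappa(t^{2q})$.

**Lemma 4.1** *For small $t>0$, the matrix $\check F=\Sigma\tilde F(t,W)J$ solves the normalized system at $(-t,\Omega_t)$, and*
$$\big(\check F\check F^T,\ \check F^{-T}\Omega_t\check F^{-1}\big)=\Sigma\,z(t,W)\,\Sigma.$$

*Proof.* The displayed identity follows from $J=J^T=J^{-1}$. Since $D(-t)=D(t)\Sigma$, substituting this pair into (11) at $-t$ returns $(X[t],S[t])$. As $(-t)^{2q}=t^{2q}$, Lemma 3.2(a) gives (12).

Next, $D(-t)\check F=FJ$, where $F$ is the factor of $X[t]$. If $j=2$, this matrix is symmetric, because $J$ commutes with $X^{1/2}$. If $j=3$, it is lower triangular, because $J$ is diagonal. This is (13). ■

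**Proposition 4.1** *As $t\downarrow0$,*
$$\|E(t)\|\asymp\kappa(t^{2q}).$$
*If $W_V=0$, then $F^*$ commutes with $\Sigma$, and for small $t>0$*

$$\Sigma E(t)\Sigma=z(-t,\Omega_t)-z(-t,W).\tag{16}$$

*Proof.* Suppose first that $W_V=0$. By (10), $\Omega_t\to W$ and $\check F\to\Sigma F^*\Sigma$. This limit solves the normalized system at $(0,W)$. It is principal, since $\Sigma$ is scalar on each cell. By Proposition 3.2 it equals $F^*$.

Local uniqueness now gives $\check F=\tilde F(-t,\Omega_t)$ for small $t$. Lemma 4.1 yields (16), and (14) yields the estimate.

Suppose next that $W_V\ne0$. Then $\kappa$ has a positive limit, so we must show that $E(0)\ne0$. If $E(0)=0$, both members of $z(0,W)=(\tilde X^*,\tilde S^*)$ commute with $\Sigma$. Then $F^*$ and $\Sigma F^*\Sigma$ are principal factors of $\tilde X^*$, and they coincide by Lemma 3.3(b). It follows that $W=F^{*T}\tilde S^*F^*$ commutes with $\Sigma$, a contradiction. ■

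### 4.2 Ramification index and exact order of smoothness

**Proposition 4.2 (main result)** *Let Assumptions 2.1–2.3 hold, let $j\in\{2,3\}$, and let $W$ be admissible.*

*(a) The ramification index of the path is $q$ if $WJ(\mu)=J(\mu)W$ for all small $\mu>0$. Otherwise it is $2q$. For $j=3$, the condition reads: $W_{ir}=0$ whenever $a_i-a_r$ is odd.*

*(b) The path is analytic in $\mu$ at $0$ if and only if strict complementarity holds and $WJ(\mu)=J(\mu)W$ for all small $\mu>0$.*

*(c) Suppose that strict complementarity holds and the path is not analytic at $0$. Then $\kappa(\mu)\asymp\mu^k$ for an integer $k\ge0$, and*

$$p(\mu)=p_0+p_1\mu+\dots+p_k\mu^k+\bar p\,\mu^{k+1/2}+O(\mu^{k+1}),\qquad\bar p\ne0.\tag{17}$$

*Thus $p\in C^k[0,\mu_0]$, while $\|p^{(k+1)}(\mu)\|\asymp\mu^{-1/2}$. Here $k=0$ if and only if $W_V\ne0$.*

*Proof.* (a) By Phase I, the index $e$ divides $2q$. By Rellich's theorem, the eigenvalues of $X(s^e)$ are analytic in $s$. Their orders $e\alpha_i$ are therefore integers, so $q$ divides $e$. Thus $e\in\{q,2q\}$.

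We have $e=q$ exactly when $P$ is even. Since $y$ is affine in $(S,\mu)$, this is equivalent by (15) to $E\equiv0$. Now apply Proposition 4.1.

(b) Combine (a) with Proposition 3.1.

(c) Here $q=1$. The analytic function $E$ is not identically zero, so $E(t)=E_\ell t^\ell+O(t^{\ell+1})$ with $E_\ell\ne0$. By Proposition 4.1, $\kappa(t^2)\asymp t^\ell$. The definition of $E$ gives
$$E(-t)=-\Sigma E(t)\Sigma.$$
Hence the $B$ and $N$ blocks of $E$ are odd functions of $t$, and its $V$ blocks are even.

We claim that $\ell$ is even. Suppose that it is odd. Then both members of $E_\ell$ commute with $\Sigma$. Also $\kappa\to0$, so $W$ and $F^*$ commute with $\Sigma$.

Along some sequence $t\downarrow0$, the matrix $(\Omega_t-W)/t^\ell$ tends to a limit $\dot\Omega\ne0$. From $J(\Omega_t-W)J=-(\Omega_t-W)$ we obtain

$$\Sigma\dot\Omega\Sigma=-\dot\Omega.\tag{18}$$

Dividing (16) by $t^\ell$ and passing to the limit gives $\partial_\Omega z(0,W)\dot\Omega=E_\ell$. Put $H=F^{*-1}\partial_\Omega\tilde F(0,W)\dot\Omega$. By the first identity in (5), $H+H^T$ commutes with $\Sigma$. For $i\in B$ and $r\in N$, one of $H_{ir}$ and $H_{ri}$ vanishes by Lemma 3.3(a), so both vanish. Thus $H$ commutes with $\Sigma$. By the second identity in (5), so does $\dot\Omega$. This contradicts (18).

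Hence $\ell=2k$. At least one of $E^X_V$ and $E^S_V$ has order exactly $2k$, and all $B$ and $N$ blocks of $E$ are $O(t^{2k+1})$. With the indices of $B$ listed first, (15) reads
$$X[t]-X[-t]=\begin{pmatrix}E^X_B&tE^X_V\\t(E^X_V)^T&t^2E^X_N\end{pmatrix},\qquad S[t]-S[-t]=\begin{pmatrix}t^2E^S_B&tE^S_V\\t(E^S_V)^T&E^S_N\end{pmatrix}.$$
So the odd part of $P$ has order exactly $2k+1$, which proves (17). The statements about derivatives follow by differentiating the convergent series in $\sqrt\mu$. Finally, $\kappa(\mu)\to\|W\Sigma-\Sigma W\|$, which gives the last assertion. ■

**Example 4.1** Minimize $x$ subject to
$$X=\begin{pmatrix}1&0&u\\0&u&0\\u&0&x\end{pmatrix}\succeq0.$$
Minimizing $x-\mu\log\det X$ gives $u=\sqrt{\mu/2}$ and $x-u^2=\mu$. The Cholesky pivots on the central path are thus $1$, $\sqrt{\mu/2}$ and $\mu$. Hence $q=2$ and $J=\operatorname{diag}(1,-1,1)$ for $j=3$.

A Cholesky path of this problem has index $2$ if $W_{12}=W_{23}=0$, and index $4$ otherwise. The entry $W_{13}$ plays no role, although it is the entry that couples the ranges of the primal and dual solutions.

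## 5 Phase III: the criterion for square root paths

In this section $j=2$. Under strict complementarity, the integer $k$ in (17) is called the *order* of the path. An analytic path has order $\infty$.

### 5.1 Failure of the block diagonal criterion

Let $X=\begin{pmatrix}1&v\\v&x\end{pmatrix}\succ0$ and $W=\operatorname{diag}(2,1)$. Put $\delta=\sqrt{x-v^2}$ and $\tau=\sqrt{1+x+2\delta}$. Then $X^{1/2}=(X+\delta I)/\tau$, and $S=\mu X^{-1/2}WX^{-1/2}$ has entries

$$S_{22}=\frac\mu{\delta^2}\Big(1+\frac{v^2}{\tau^2}\Big),\qquad S_{12}=-\frac{\mu v}{\delta^2}\Big(1+\frac{x+\delta}{\tau^2}\Big).\tag{19}$$

**Example 5.1** Minimize $X_{22}$ subject to $X_{11}=1$, $X_{12}=X_{22}$ and $X\succeq0$, with zero perturbation and $W=\operatorname{diag}(2,1)$. Both problems are strictly feasible. The pair $\operatorname{diag}(1,0)$, $\operatorname{diag}(0,1)$ is a strictly complementary solution. The weight is block diagonal and satisfies the inequality of Lemma 2.1 with $\nu=3/2$. Thus all hypotheses of [19, Proposition 4.1] hold.

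Here $v=x$, and dual feasibility means $S_{22}+2S_{12}=1$. By (19), this says
$$\mu=\frac{x(1-x)}{1-2x-x(x+2\delta)/\tau^2}=x+O(x^2).$$
Consequently
$$S_{12}(\mu)=-\mu-\mu^{3/2}+O(\mu^2),$$
and the path is not analytic at $0$.

The gap in [19] is that the map $\bar F^2$ of its Section 4.3 contains $\sqrt\mu$. The implicit function theorem therefore gives analyticity only in $\sqrt\mu$. The corresponding map for $j=3$ has no such term.

### 5.2 Dependence on the weight

**Lemma 5.1** *We have $\|J(\mu)-\Sigma\|\asymp\|J_V(\mu)\|$. Under strict complementarity,*

$$J_V(\mu)=2X_B(0)^{-1}X_V(\mu)+o(\|X_V(\mu)\|).\tag{20}$$

*Proof.* From $J^2=I$ we get
$$(J_B+I)(J_B-I)=-J_VJ_V^T,\qquad(J_N-I)(J_N+I)=-J_V^TJ_V.$$
Since $J_B\to I$ and $J_N\to-I$, both $J_B-I$ and $J_N+I$ are $O(\|J_V\|^2)$. This proves the first assertion.

The $V$ block of $XJ=JX$ is
$$X_BJ_V-J_VX_N=J_BX_V-X_VJ_N.$$
Under strict complementarity, $X_B\to X_B(0)\succ0$ and $X_N\to0$. Solving for $J_V$ gives (20). ■

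The next result shows that, for most block diagonal weights, regularity at the endpoint constrains the whole path.

**Proposition 5.1** *Suppose that $W_V=0$ and that $W_B$ and $W_N$ have no common eigenvalue. The square root path has index $q$ if and only if*
$$X_V(\mu)=0\quad\text{and}\quad S_V(\mu)=0\qquad\text{for all }\mu\in(0,\mu_0].$$
*Under strict complementarity, the order of the path equals the order of vanishing of $X_V(\mu)$ at $0$.*

*Proof.* The $V$ block of $WJ-JW$ is $W_BJ_V-J_VW_N$. The map $K\mapsto W_BK-KW_N$ is invertible, so $\|J_V\|\le c\kappa$. Also $\kappa\le c\|J-\Sigma\|$, because $W$ commutes with $\Sigma$. By Lemma 5.1, $\kappa\asymp\|J_V\|\asymp\|J-\Sigma\|$. Together with (20) and Proposition 4.2, this proves the last assertion.

If the index is $q$, then $J(\mu)=\Sigma$ for small $\mu$. So $X$ commutes with $\Sigma$, and hence so does $S=\mu X^{-1/2}WX^{-1/2}$. By analyticity this holds on all of $(0,\mu_0]$. Conversely, $X_V=0$ implies $J_V=0$, and then $\kappa=0$. ■

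Let $\mathcal E$ be the space of block diagonal symmetric matrices. Call the data, including the perturbation, *symmetric* if for every $\mu\in(0,\mu_0]$ the affine spaces
$$\{X:\mathcal A(X)=b+\mu\Delta b\}\qquad\text{and}\qquad C+\mu\Delta C+\mathcal L^\perp$$
are invariant under $Z\mapsto\Sigma Z\Sigma$.

**Proposition 5.2** *If the data are symmetric, every admissible $W\in\mathcal E$ gives a square root path of index $q$. If they are not, the admissible $W\in\mathcal E$ giving index $q$ form a null subset of $\mathcal E$.*

*Proof.* For symmetric data and $W\in\mathcal E$, the pair $(\Sigma X\Sigma,\Sigma S\Sigma)$ solves (1)–(3) whenever $(X,S)$ does. Uniqueness gives $X_V=0$, so $J_V=0$. By Lemma 5.1, $J=\Sigma$, and hence $\kappa=0$.

Now suppose that the weights giving index $q$ do not form a null subset of $\mathcal E$. Discard the null set of weights with a multiple eigenvalue. By Proposition 5.1, the paths of the remaining weights satisfy $X,S\in\mathcal E$. So for each $\mu\in(0,\mu_0]$, the smooth map
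$$\Phi_2:\mathcal N_\mu\cap(\mathcal E\times\mathcal E)\to\mathcal E$$
has an image that is not null. Therefore
$$\dim(\mathcal L\cap\mathcal E)+\dim(\mathcal L^\perp\cap\mathcal E)\ge\dim\mathcal E,$$
which means $\mathcal E=(\mathcal L\cap\mathcal E)\oplus(\mathcal L^\perp\cap\mathcal E)$.

It follows that the orthogonal projections onto $\mathcal L$ and $\mathcal E$ commute. The reflection in $\mathcal E$ is $Z\mapsto\Sigma Z\Sigma$, so this map preserves $\mathcal L$ and $\mathcal L^\perp$. Each of the two affine spaces contains a point of $\mathcal E$, and is therefore invariant. ■

Under strict complementarity, the block diagonal criterion of [19] for square root paths is thus correct precisely for symmetric data.

### 5.3 Dependence on the perturbation

**Proposition 5.3** *Suppose that $b\ne0$, $C\notin\mathcal L^\perp$, and that the admissible weight $W$ is not a multiple of $I$.*

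*(a) For almost every allowed $(\Delta b,\Delta C)$, the square root path has index $2q$.*

*(b) If strict complementarity holds and $W_V=0$, then for almost every allowed $(\Delta b,\Delta C)$ the path has order exactly $1$.*

*Proof.* The hypotheses give $X(0)\ne0$ and $S(0)\ne0$, so $a_1=0$ and $a_n=q$. If all $a_i$ were even, $q/2$ would be a common denominator of the $\alpha_i$. Hence $B$ and $N$ are both nonempty. They do not depend on the perturbation, by Proposition 3.1.

(a) Let $\mathcal R$ be the set of $X\succ0$ that share with $W$ an invariant subspace other than $\{0\}$ and $\mathbb R^n$. We first show that $\mathcal R$ is null. It suffices to consider $X=Q\Lambda Q^T$ with $Q\in SO(n)$ and simple eigenvalues. If $X\in\mathcal R$, then $(Q^TWQ)_{ir}=0$ for some $i\ne r$. Since $W$ is not scalar, each such equation is a nontrivial analytic condition on the connected manifold $SO(n)$. So $\mathcal R$ is null.

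If the index is $q$, the two eigenspaces of $J(\mu)$ are invariant under $X(\mu)$ and $W$ for small $\mu$. Hence $X(\mu)\in\mathcal R$ for some rational $\mu>0$. For fixed $\mu$, equations (1)–(3) give
$$(\Delta b,\Delta C)=\mu^{-1}\big(\mathcal A(X)-b,\ \mathcal A^*(y)+\mu X^{-1/2}WX^{-1/2}-C\big).$$
This is a smooth map of $(X,y)$ between spaces of dimension $\bar n+m$, so the image of $\mathcal R\times\mathbb R^m$ is null. Take the union over rational $\mu$.

(b) The order is at least $1$ by Proposition 4.2. Consider a perturbation for which it is at least $2$. Below, $X_B$ and $S_N$ denote values at $\mu=0$, and primes denote derivatives in $\mu$ at $0$.

By Proposition 4.1, $F^*=\operatorname{diag}(F_B,F_N)$ with positive definite blocks. From (11),
$$F_B^2=X_B,\qquad F_N^2=X_N',\qquad F_BS_B'F_B=W_B,\qquad F_NS_NF_N=W_N.$$
The last equation gives $F_N=S_N^{-1/2}(S_N^{1/2}W_NS_N^{1/2})^{1/2}S_N^{-1/2}$. Thus $F_B$, $F_N$, $S_B'$ and $X_N'$ are smooth functions of $(X_B,S_N)$.

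Apply (5) to the derivative of $\tilde F(t,W)$ in $t$ at $0$. By (13) and the form of $F^*$, the $B\times N$ block of $H$ vanishes. Let $G^T$ be its $N\times B$ block. The $V$ blocks of (5) read
$$X_V'=F_BGF_N,\qquad GW_N+F_BS_V'F_N=0.$$
With $K=X_B^{-1}X_V'$, these equations give $S_V'=-KS_N$.

By (20), $J_V=2\mu K+o(\mu)$. Since $\kappa=O(\mu^2)$, the matrix $K$ belongs to
$$\mathcal K=\{K:\ W_BK=KW_N\}.$$
As $W$ is not scalar, $\dim\mathcal K<|B||N|$.

Let $\mathcal S_B$ and $\mathcal S_N$ be the spaces of symmetric matrices supported on the two diagonal blocks. We have $\Delta b=\mathcal A(X')$ and $\Delta C=\mathcal A^*(y')+S'$. By the relations above, the perturbation is a smooth function of:

- $X(0)$, in an affine space with direction $\mathcal L\cap\mathcal S_B$, and the contribution of $X_B'$ to $\Delta b$, in $\mathcal A(\mathcal S_B)$;
- $S(0)$, in an affine space with direction $\mathcal L^\perp\cap\mathcal S_N$, and the contribution of $(y',S_N')$ to $\Delta C$, in $\mathcal L^\perp+\mathcal S_N$;
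- $K\in\mathcal K$.

The three groups have dimensions $\dim\mathcal S_B$, $m+\dim\mathcal S_N$ and $\dim\mathcal K$. Their sum is less than $m+\bar n$, so these perturbations form a null set. ■

### 5.4 Paths of every finite order

**Proposition 5.4** *For every integer $k\ge1$ there is a primal and dual strictly feasible, strictly complementary problem with $n\le4+6\log_2k$ and the following property. The weight $W=\operatorname{diag}(2,\dots,2,1)$ is block diagonal, and its feasible square root path has order exactly $k$.*

*Proof.* Example 5.1 covers $k=1$, so let $k\ge2$. The binary expansion of $k-1$ gives integers
$$1=k_0<k_1<\dots<k_h=k-1,\qquad h\le2\log_2k,$$
such that each $k_r$ with $r\ge1$ equals $k_{r'}+k_{r''}$ for some $r',r''<r$. With variables $u_0,\dots,u_h,v$, put
$$G_r=\begin{pmatrix}1&u_{r'}&u_{r''}\\u_{r'}&1&u_r\\u_{r''}&u_r&1\end{pmatrix}.$$
Minimize $u_0$ subject to
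$$X=G_1\oplus\dots\oplus G_h\oplus\begin{pmatrix}1&u_h-v\\u_h-v&1\end{pmatrix}\oplus\begin{pmatrix}1&v\\v&u_0\end{pmatrix}\succeq0.$$

This is a problem (P) with $n=3h+4$ and $C=\operatorname{diag}(0,\dots,0,1)$. Taking $u_0=1/2$ and all other variables zero gives $X\succ0$, and $S=I$ is dual feasible. The pair $X=I-C$, $S=C$ is strictly complementary. Thus $N=\{n\}$, and $W$ is block diagonal and admissible. By Proposition 5.1, it remains to show that $v\asymp\mu^k$ on the path.

Define $S=\mu X^{-1/2}WX^{-1/2}$. Its last block is described by (19). Each other block is $2\mu$ times the inverse of the corresponding block of $X$. Dual feasibility means

$$S\bullet\frac{\partial X}{\partial u_0}=1,\qquad S\bullet\frac{\partial X}{\partial u_r}=0\quad(1\le r\le h),\qquad S\bullet\frac{\partial X}{\partial v}=0.\tag{21}$$

If the entries of $G_r$ above the diagonal are $\gamma_1,\gamma_2,\gamma_3$, in any order, then the entry of $G_r^{-1}$ in the position of $\gamma_1$ is $(\gamma_2\gamma_3-\gamma_1)/\det G_r$.

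Substitute $\mu=t^2$, $u_r=\mu^{k_r}\xi_r$ and $v=\mu^k\eta$. In (19) we then have $\delta=t\sqrt{\xi_0-\mu^{2k-1}\eta^2}$. Divide the equation for $u_r$, $r\ge1$, by $4\mu^{k_r+1}$, and the equation for $v$ by $2\mu^k$. When $u_r$ occurs in a block $G_s$ with $s>r$, the product of the other two entries contains $u_s$, and so has order greater than $k_r$ in $\mu$.

The resulting system is therefore analytic in $(t,\xi,\eta)$ near $t=0$, for $\xi_0>0$. At $t=0$ it reads
$$\frac1{\xi_0}=1,\qquad\xi_{r'}\xi_{r''}-m_r\xi_r=0\quad(1\le r\le h),\qquad2\xi_h-\frac\eta{\xi_0}=0,$$
where $m_r\ge1$ counts the entries of $X$ above the diagonal that contain $u_r$.

This triangular system has a solution with positive components and nonsingular Jacobian. The implicit function theorem continues it to small $t>0$. There $X\succ0$ and (21) holds, so by uniqueness we have obtained the path. Since $\eta(0)>0$, we conclude that $v\asymp\mu^k$. ■

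## 6 Conclusion

For admissible weights, one commutator decides whether a square root or Cholesky path has ramification index $q$ or $2q$, with or without strict complementarity. Under strict complementarity it also gives the exact number of bounded derivatives. For Cholesky paths this extends the analyticity results of [4] and [19]. For square root paths it corrects [19], and it refines the dichotomy of [11], which is the distinction between $k=0$ and $k\ge1$.

The square root criterion involves the path itself, and not only its limit point. By Proposition 5.4, a path can have exponentially many bounded derivatives, in terms of $n$, without being analytic. We have not determined the largest finite order possible for a given $n$, and we make no claim about weights that are not admissible.
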